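# The Value of Order in Teaching Randomized Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

The randomized teaching model of Balbach and Zeugmann was designed so that the order of the examples affects the teaching time. We ask how large this effect can be. For the learner that memorizes $\mu$ examples and gives no feedback, we compare the best sequence of examples with independent draws from the best distribution. The largest ratio of the two expected teaching times, over all finite concept classes, is shown to be $(1+O(1/\mu))\,\mu^\mu/\mu!$. In particular, it is bounded in terms of the memory size alone.

We also determine over what distance order matters. If the teacher arranges the examples within lessons of length $\ell$, but the lessons are drawn independently, then the largest ratio is $e^{\mu/\ell}$ up to factors polynomial in $\lceil\mu/\ell\rceil$. It is never less than $2$, and it tends to $2$ as $\ell/\mu$ grows.

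*Key words:* Algorithmic teaching, randomized learners, bounded memory, order of examples

## 1. Introduction

A lecturer who has chosen the examples for a course still has to arrange them, both within each lesson and across the term. A student who pulls exercises from a box at random gets no such arrangement. If the box is filled as well as possible, how much time can the lecturer still save?

In the teaching dimension model of Goldman and Kearns [1] and Shinohara and Miyano [2], only the set of examples counts. Balbach and Zeugmann [3] regarded this as a defect, and sensitivity to order is the first of the design goals for their model. Their learner remembers the last $\mu$ examples. Whenever its hypothesis is refuted, it picks a new one uniformly from the concepts consistent with its memory. They show that, for fixed $\mu$, feedback can be worth an unbounded factor. For the influence of order they give a numerical example, in which three arrangements of four examples lead to different teaching times. Their companion paper [4] treats $\mu=1$ without feedback. It characterizes optimal teachers, proves that determining the optimal teaching time is $\mathcal{NP}$-hard, and examines cyclic and greedy teachers.

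Related work has compared adaptive with non-adaptive teachers for other version space learners (Chen et al. [5]). Independent examples have been analyzed by Komarova and Rivin [6] for a memoryless guessing learner, and by Juba and Williams [7] for arbitrary consistent learners with bounded state. We know of no earlier bound on the advantage of an optimal sequence over an optimal distribution for learners with memory $\mu$.

The closest result we know comes from scheduling. Cohen et al. [8, Theorem 3.3] show that drawing network tests independently loses at most a factor of $2$ in the average time needed to detect a failure. Their bound on the gaps between tests reappears in our Lemma 7. In their setting, however, failures arise independently of the schedule. In ours, a learner driven out of one wrong hypothesis may fall into another, and its choice depends jointly on the last $\mu$ examples. Copying the frequencies of a good sequence, as is done in [8], can destroy the combinations of examples that made the sequence good.

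To state our results, call a teacher an *$\ell$-lesson teacher* if it presents independent, identically distributed words of $\ell$ examples. For $\ell=1$ it has no control over the order at all. Let $\rho(\mu,\ell)$ be the supremum, over all finite classes and targets, of the factor by which the best $\ell$-lesson teacher is slower than the best sequence. We prove the following.

1. $\rho(\mu,1)=(1+O(1/\mu))\,\mu^\mu/\mu!$, which is asymptotic to $e^\mu/\sqrt{2\pi\mu}$ (Theorems 5 and 10).
2. $\ln\rho(\mu,\ell)=\mu/\ell+O(\log(2+\mu/\ell))$ for all $\mu$ and $\ell$ (Theorems 5 and 13).
3. $\rho(\mu,\ell)\ge 2$ always, and $\rho(\mu,\ell)\to2$ as $\ell/\mu\to\infty$, uniformly in $\mu$ (Theorems 3 and 14).

Thus order, unlike feedback, is worth only a bounded factor to a given learner. Order on scales below the memory size can be worth an exponential factor. All order on much longer scales is together worth a factor of $2$.

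The reason is that a teacher has two tasks. It must present stretches of examples in which a guessing learner has a good chance to hit the target. It must also dislodge the learner from wrong hypotheses that survive these stretches. The first task needs only local order, because an earlier change of hypothesis never hurts (Lemma 6). The second needs only the right frequencies, because every wrong hypothesis is drawn at most once in expectation. A single inequality (Lemma 7) shows that every fast sequence contains enough material for both tasks.

Section 2 fixes the model, and Section 3 gives the classes that yield the lower bounds. In Section 4 we develop the two lemmas just mentioned and settle the case of independent examples. Lessons are treated in Section 5, and open questions are collected in Section 6.

## 2. Preliminaries

We largely follow the notation of [3]. Let $\mathcal C$ be a class of at least two concepts over a finite domain $X$, and let $c^*\in\mathcal C$ be the target. The members of $W=\mathcal C\setminus\{c^*\}$ are called *wrong*. An *example* is always a pair $(x,c^*(x))$ with $x\in X$, and a *word* is a finite sequence of examples. We write $\mathcal C(\boldsymbol w)$ for the set of concepts consistent with the word $\boldsymbol w$. The word *spares* these concepts and *refutes* all others.

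A *teaching set* is a set of examples that refutes all wrong concepts, and $\mathrm{TD}(c^*,\mathcal C)$ is the least size of a teaching set. The constants in $O(\cdot)$ are absolute.

### 2.1. The Teaching Model

*The Learner.* Let $\mu\in\mathbb N^+$. The learner $\mathcal L_\mu$ starts with the hypothesis *init*, which every example refutes. In round $t=1,2,\dots$ it receives an example $z_t$. Its *window* in this round is the set of the last $\mu$ examples. With the convention $z_t=z_1$ for $t\le0$, the concepts consistent with the window are
$$V_t=\mathcal C(\langle z_{t-\mu+1},\dots,z_t\rangle).$$
If $z_t$ refutes the current hypothesis, the learner *draws* a new one uniformly from $V_t$. Otherwise it keeps its hypothesis. By induction, the hypothesis after round $t$ lies in $V_t$. We denote by $\tau$ the round in which $c^*$ is drawn.

*The Teacher.* A teacher without feedback is an infinite sequence of examples. The optimal teaching time $E^-_\mu(c^*,\mathcal C)$ is the infimum of $\mathbb E[\tau]$ over all sequences. It is finite, since each pass through a teaching set forces a learner with a wrong hypothesis to draw.

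**Definition 1.** An *$\ell$-lesson teacher* is a probability distribution on words of length $\ell$. It presents independent samples from this distribution, called *lessons*, one after another. The infimum of $\mathbb E[\tau]$ over all $\ell$-lesson teachers is denoted by $E^{(\ell)}_\mu(c^*,\mathcal C)$.

Time is always counted in examples. By averaging, $E^{(\ell)}_\mu\ge E^-_\mu$. By de Finetti's theorem, every random infinite sequence of lessons whose law is invariant under finite permutations is a mixture of $\ell$-lesson teachers. So $E^{(\ell)}_\mu$ is the optimum over all teachers that disregard the order of their lessons.

**Definition 2.** The *value of order* is
$$\rho(\mu,\ell)=\sup_{\mathcal C,\,c^*}\ \frac{E^{(\ell)}_\mu(c^*,\mathcal C)}{E^-_\mu(c^*,\mathcal C)} .$$

We shall need two facts. The first is contained in [3, Lemma 12].

**Fact 1.** *For all $\mu$ we have $\mathrm{TD}(c^*,\mathcal C)\le 2E^-_\mu(c^*,\mathcal C)$.*

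**Fact 2.** *Fix a sequence and let $h\in W$. The probability that $h$ is drawn in round $t$ is $\Pr[\tau=t]$ if $h\in V_t$, and it is $0$ otherwise. Hence, under any deterministic or random teacher without feedback, the expected number of times $h$ is drawn is at most $1$.*

*Proof.* A draw in round $t$ is uniform on $V_t$, and $c^*\in V_t$. For the second assertion, condition on the examples and sum over $t$. $\square$

## 3. Classes for Which Order Matters

We begin with the class $\mathcal S_n$ from [3]. It consists of the target $c^*=\{1,\dots,n\}$ and the concepts $c_i=c^*\setminus\{i\}$ for $i=1,\dots,n$.

**Theorem 3.** *For all $\mu$ and $\ell$ we have $\rho(\mu,\ell)\ge2$.*

*Proof.* Fix $\mu$ and $\ell$, and let $n>\mu+\ell$. By [3, Theorem 3], presenting the $n$ examples cyclically takes expected time $(\frac12+o(1))n^2$ as $n\to\infty$.

Consider an $\ell$-lesson teacher with $\mathbb E[\tau]<\infty$, and let $\kappa_i$ be the probability that a lesson contains $(i,1)$. Then $\sum_i\kappa_i\le\ell$. Also $\kappa_i>0$, for otherwise the learner could draw $c_i$ in round 1 and keep it forever.

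Let $e_i$ be the expected number of times the learner draws $c_i$ and keeps it until the end of the current lesson. In any round, the window and the rest of the lesson together refute at most $\mu+\ell$ concepts. Conditioning on the examples and applying Fact 2, we obtain $e_i\le1$ and $\sum_ie_i\ge n-\mu-\ell$.

After each event counted by $e_i$, the learner keeps $c_i$ through $1/\kappa_i-1$ further complete lessons in expectation. By the Cauchy–Schwarz inequality,
$$\mathbb E[\tau]\ \ge\ \ell\sum_ie_i\Big(\frac1{\kappa_i}-1\Big)\ \ge\ \ell\sum_i\frac{e_i^2}{\kappa_i}-\ell n\ \ge\ (n-\mu-\ell)^2-\ell n .$$
The theorem follows by letting $n\to\infty$. $\square$

The exponential lower bound uses a weighted form of Zykov's theorem [9]. We include the usual symmetrization proof (cf. Motzkin and Straus [10]).

**Lemma 4.** *Let $\ell\le\mu$, $n=\lfloor\mu/\ell\rfloor$, and $0\le j\le n$. The probability that $j$ independent, identically distributed $\ell$-element subsets of a $\mu$-element set are pairwise disjoint is at most $n!/((n-j)!\,n^j)$.*

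*Proof.* The probability is a multilinear polynomial in the point probabilities $p_A$. If distinct sets $A$ and $A'$ intersect, no monomial contains both $p_A$ and $p_{A'}$. The polynomial is then affine along transfers of mass between $A$ and $A'$. Therefore a maximizer with smallest support is supported on pairwise disjoint sets, of which there are at most $n$. On such a support the probability is $j!$ times the $j$-th elementary symmetric polynomial. By Maclaurin's inequality it is at most $j!\binom njn^{-j}$. $\square$

**Theorem 5.** *We have $\rho(\mu,1)\ge\mu^\mu/\mu!$. For all $\ell\le\mu$ we have $\rho(\mu,\ell)\ge n^{n-1}/n!$, where $n=\lfloor\mu/\ell\rfloor$.*

*Proof.* Let $Y=\mathbb Z_{2\mu}$. An *arc* is a set of $\mu$ cyclically consecutive elements of $Y$. The *color* of an element is its residue modulo $\mu$, so an arc contains each color once.

Let $m\in\mathbb N^+$. For each $P\subseteq Y$ with $|P|\le\mu$ we create wrong concepts $c$ with $c\cap Y=P$. There are $m$ of them if $P$ is an arc, and $m^2+\mu$ otherwise. For each wrong concept we add to the domain one instance that belongs to all concepts except this one. The target is the whole domain.

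If the instances in the window form an arc, then $|V_t|=m+1$. Otherwise the set $P$ of those that lie in $Y$ is not an arc. The remaining instances in the window refute at most $\mu$ of the concepts created for $P$, so $|V_t|\ge m^2$.

Suppose first that the teacher runs through $Y$ cyclically. After any round $t\ge\mu$, a wrong hypothesis meets $Y$ exactly in the current arc, and so the next example refutes it. Each further round thus succeeds with probability $1/(m+1)$. Hence $E^-_\mu\le\mu+m+1$.

Now consider an $\ell$-lesson teacher with $\mathbb E[\tau]<\infty$. To a lesson consisting of $\ell$ differently colored elements of $Y$ we assign its set of colors. To every other lesson we assign some fixed set of $\ell$ colors. Any $\mu$ consecutive rounds contain at least $j$ complete lessons, where $j=n=\mu$ if $\ell=1$, and $j=n-1$ otherwise.

For $t\ge\mu$, let $G_t$ be the event that the first $j$ complete lessons in rounds $t-\mu+1,\dots,t$ are assigned pairwise disjoint sets. This event occurs whenever the window in round $t$ is an arc. It is independent of the event $\tau>t-\mu$, and by Lemma 4 its probability is at most $\gamma=n!/((n-j)!\,n^j)$. Consequently,
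$$1=\sum_{t\ge1}\Pr[\tau=t]\le\sum_{t\ge\mu}\frac{\gamma\Pr[\tau>t-\mu]}{m+1}+\sum_{t\ge1}\frac{\Pr[\tau\ge t]}{m^2}=\Big(\frac\gamma{m+1}+\frac1{m^2}\Big)\mathbb E[\tau].$$
Letting $m\to\infty$ gives $\rho(\mu,\ell)\ge1/\gamma$, which implies both assertions. $\square$

## 4. Teaching with Independent Examples

All our upper bounds start from an arbitrary sequence with finite expected teaching time $E$ and construct a random teacher from it. The first two subsections provide the tools.

### 4.1. The Yield of a Word

**Definition 3.** Let $\boldsymbol w$ be a word of length at least $\mu$. Put its first $\mu$ examples into the learner's memory, let the learner draw, and then present the remaining examples. The *yield* $f(\boldsymbol w)$ is the probability that the final hypothesis is $c^*$.

The yield is always positive. Given a sequence and an interval $I=[s,t]$ of rounds, we set
$$\boldsymbol w_I=\langle z_{s-\mu+1},\dots,z_t\rangle .$$
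Thus $f(\boldsymbol w_{[s,t]})$ is the probability that a learner that draws in round $s$ has succeeded by round $t$.

**Lemma 6.** *For every sequence and every $t$, the numbers $f_s=f(\boldsymbol w_{[s,t]})$ satisfy $f_1\ge f_2\ge\dots\ge f_t$. In particular, the yield of a word is at least that of each of its suffixes of length at least $\mu$.*

*Proof.* We use downward induction. Let $s<t$ and assume $f_{s+1}\ge\dots\ge f_t$. For $h\in V_{s+1}$, let $\varphi(h)$ be the probability of success by round $t$ when the hypothesis after round $s+1$ is $h$. The average of $\varphi$ over $V_{s+1}$ is $f_{s+1}$.

Let $h$ be wrong. If $h$ is first refuted in a round $r$ with $s+1<r\le t$, then $\varphi(h)=f_r$. If there is no such round, then $\varphi(h)=0$. In both cases $\varphi(h)\le f_{s+1}$. Removing elements whose value is at most the average cannot lower the average. So the average of $\varphi$ over any set $U$ with $c^*\in U\subseteq V_{s+1}$ is at least $f_{s+1}$.

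Now let the learner draw in round $s$. Given that $z_{s+1}$ refutes the drawn hypothesis, the success probability is $f_{s+1}$. Given that it does not, the hypothesis is uniform on $U=V_s\cap\mathcal C(\langle z_{s+1}\rangle)$, and $c^*\in U\subseteq V_{s+1}$. Hence $f_s\ge f_{s+1}$. $\square$

### 4.2. What a Fast Sequence Must Contain

The next lemma shows that a fast sequence has a stretch with two properties. Its words have a large total yield, and the wrong concepts that are usually available when the target is drawn are refuted often.

**Lemma 7.** *Let a sequence have expected teaching time $E<\infty$, and let $T\in\mathbb N^+$. There is an interval $J$ of $T$ rounds with $\Pr[\tau\in J]>0$ that has the following property. Let $I_1,\dots,I_N$ be any partition of $J$ into consecutive intervals, and set $q_j=\Pr[\tau\in I_j\mid\tau\in J]$. For $h\in W$ let*
$$\nu_h=|\{j\mid \boldsymbol w_{I_j}\text{ refutes }h\}|,\qquad b_h=\sum_{j:\ \boldsymbol w_{I_j}\text{ spares }h}q_j .$$
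*Then*
$$\frac1{\sum_{j}f(\boldsymbol w_{I_j})}+\sum_{h\in W}\frac{b_h^2}{\nu_h+1}\ \le\ \frac{2(E+T)}T .\tag{1}$$

*Proof.* Let $\sigma_i=\Pr[\tau>iT]$. Then
$$\sum_{i\ge0}\sigma_i=\mathbb E\big[\lceil\tau/T\rceil\big]\le\frac{E+T}T\qquad\text{and}\qquad\sum_{i\ge0}(\sigma_i-\sigma_{i+1})=1 .$$
So for some $i$ the numbers $\sigma=\sigma_i$ and $\alpha=\sigma_i-\sigma_{i+1}$ satisfy $\alpha>0$ and $\sigma/\alpha\le(E+T)/T$. We take $J=[iT+1,(i+1)T]$.

Fix a partition of $J$. Write $\alpha_j=\Pr[\tau\in I_j]=\alpha q_j$ and $f_j=f(\boldsymbol w_{I_j})$. Let $U_j$ be the set of wrong concepts spared by $\boldsymbol w_{I_j}$. Let $x_j(h)$ be the probability that the hypothesis is $h$ when $I_j$ begins.

*Claim.* For every $j$,
$$\frac{\alpha_j^2}{f_j}+\sum_{h\in U_j}\big(\alpha_j^2+2\alpha_jx_j(h)\big)\le2\sigma\alpha_j .$$

*Proof.* For $\tau\in I_j$ to hold, the learner must enter $I_j$ with a hypothesis outside $U_j\cup\{c^*\}$. This has probability at most $\sigma-\sum_{h\in U_j}x_j(h)$. Given such a hypothesis, the learner either never draws in $I_j$ or first draws in a determined round of $I_j$. By Lemma 6 it succeeds in $I_j$ with probability at most $f_j$. Therefore
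$$\frac{\alpha_j}{f_j}+\sum_{h\in U_j}x_j(h)\le\sigma .\tag{2}$$
In the experiment that defines $f_j$, each $h\in U_j$ is available at every draw and is never refuted. So it is the final hypothesis with the same probability $f_j$ as the target, and hence $|U_j|\le1/f_j$. Multiplying (2) by $2\alpha_j$ and using this bound on half of the first term proves the claim. $\square$ (Claim)

Fix $h\in W$. The indices $j$ with $h\in U_j$ form at most $\nu_h+1$ maximal runs of consecutive integers. In all rounds belonging to a run $R$, the concept $h$ lies in $V_t$ and is not refuted. By Fact 2, we have $x_j(h)\ge\sum_{j'\in R,\,j'<j}\alpha_{j'}$ for $j\in R$. With the Cauchy–Schwarz inequality this gives
$$\sum_{j:\,h\in U_j}\big(\alpha_j^2+2\alpha_jx_j(h)\big)\ \ge\ \sum_R\Big(\sum_{j\in R}\alpha_j\Big)^2\ \ge\ \frac{\alpha^2b_h^2}{\nu_h+1}.$$
The same inequality gives $\sum_j\alpha_j^2/f_j\ge\alpha^2/\sum_jf_j$. Summing the claim over $j$ and dividing by $\alpha^2$, we find that the left side of (1) is at most $2\sigma/\alpha$. $\square$

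We now extract from (1) one good word, and a random word that serves to dislodge wrong hypotheses. Let $k=\lceil\mu/\ell\rceil$, and let $I$ be an interval of $\ell$ rounds. Take the $(k+1)\ell$ examples of the sequence that end with $I$, and cut them into $k+1$ consecutive words of length $\ell$. We call these words the *pieces* of $I$. Their concatenation has $\boldsymbol w_I$ as a suffix.

**Lemma 8.** *Let a sequence have expected teaching time $E<\infty$. Let $\ell\in\mathbb N^+$, $k=\lceil\mu/\ell\rceil$, and $N=\lceil E/\ell\rceil$. There are an interval $I$ of $\ell$ rounds, a set $H\subseteq W$, and a random word $\boldsymbol y$ of length $\ell$, refuting each $h\in W$ with some probability $p_h>0$, such that*

(a) $f(\boldsymbol w_I)\ge\dfrac1{4N}$,

(b) $1/p_h\le6(k+1)$ *for all* $h\in W\setminus H$,

(c) $\sum_{h\in H}1/p_h\le120(k+1)N$.

*Proof.* Apply Lemma 7 with $T=N\ell\ge E$ and the partition into $N$ intervals of length $\ell$. The right side of (1) is at most $4$, so (a) holds for one of these intervals.

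Let $H=\{h\in W\mid b_h\ge\frac12\}$. By (1), $\sum_{h\in H}1/(\nu_h+1)\le16$. A concept with $\nu_h=0$ has $b_h=1$, so there are at most four such concepts.

The word $\boldsymbol y$ is produced by one of three rules, each used with probability $\frac13$.

- Choose $j$ with probability $q_j$, and take a uniformly random piece of $I_j$.
- Choose $j$ uniformly, and take a uniformly random piece of $I_j$.
- Choose uniformly a concept with $\nu_h=0$, and take a word that refutes it. If there is no such concept, take any word.

For $h\notin H$ the first rule gives $p_h\ge(1-b_h)/(3(k+1))$, and (b) follows. If $\nu_h\ge1$, the second rule gives
$$\frac1{p_h}\le\frac{3(k+1)N}{\nu_h}\le\frac{6(k+1)N}{\nu_h+1}.$$
If $\nu_h=0$, the third rule gives $1/p_h\le12$. The sum in (c) is thus at most $96(k+1)N+48\le120(k+1)N$. $\square$

### 4.3. The Upper Bound

A teacher that draws single examples must wait until a useful window appears by chance. We compute this waiting time by the standard overlap argument for patterns (cf. Guibas and Odlyzko [11]).

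**Lemma 9.** *Consider independent labels that take each of the values $1,\dots,\mu$ with probability $\lambda\in(0,1/\mu]$, and the value $0$ otherwise. Let $\omega\ge\mu$ be the first time at which the last $\mu$ labels form a permutation of $1,\dots,\mu$. Then $\mathbb E[\omega]\le(1+3/\mu)/(\mu!\,\lambda^\mu)$.*

*Proof.* Clearly $\omega$ is finite almost surely. For $t\ge0$, we compute in two ways the probability that $\omega>t$ and that the labels at times $t+1,\dots,t+\mu$ form a permutation. If $\omega=t+\mu-j$ with $0\le j<\mu$, then the first $\mu-j$ of these labels are distinct and nonzero, and the last $j$ have to supply the missing values. Hence
$$\Pr[\omega>t]\cdot\mu!\,\lambda^\mu=\sum_{j=0}^{\mu-1}\Pr[\omega=t+\mu-j]\cdot j!\,\lambda^j .$$
Summing over $t$ yields $\mathbb E[\omega]\,\mu!\,\lambda^\mu=\sum_{j<\mu}j!\,\lambda^j$. The first two terms are at most $1$ and $1/\mu$. Each further term is at most $2/\mu^2$. $\square$

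**Theorem 10.** *Let $R_\mu=(1+3/\mu)\,\mu^\mu/\mu!$. Then $\rho(\mu,1)\le(\sqrt{R_\mu}+23\mu)^2$. Consequently,*
$$\rho(\mu,1)=\Big(1+O\Big(\frac1\mu\Big)\Big)\frac{\mu^\mu}{\mu!}.$$

*Proof.* Take a sequence with expected teaching time $E<\infty$. Let $V=\mathcal C(\langle u_1,\dots,u_\mu\rangle)$ be a smallest one among its sets $V_t$. Summing $\Pr[\tau=t]\le\Pr[\tau\ge t]/|V|$ over $t$ shows that $|V|\le E$.

Apply Lemma 8 with $\ell=1$, so that $k=\mu$ and $N\le2E$. By (b) and (c),
$$\sum_{h\in V\setminus\{c^*\}}\frac1{p_h}\le6(\mu+1)E+240(\mu+1)E\le492\,\mu E .\tag{3}$$

Let $0<\delta<1$ and $\lambda=(1-\delta/\mu)/\mu$. In each round the new teacher picks a label as in Lemma 9. For a label $i\ge1$ it presents $u_i$. For the label $0$, which has probability $\delta/\mu$, it presents an independent copy of $\boldsymbol y$. We divide the rounds $1,\dots,\tau$ according to the hypothesis with which they begin.

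*Case 1.* The hypothesis is some $h\in V\setminus\{c^*\}$.

Each round refutes $h$ with probability at least $\delta p_h/\mu$, and $h$ is drawn at most once in expectation (Fact 2). By (3), the expected number of rounds in this case is at most $492\mu^2E/\delta$.

*Case 2.* The hypothesis is not in $V$.

These rounds form maximal stretches of consecutive rounds. A stretch starts in round 1, or directly after the learner has left a hypothesis in $V\setminus\{c^*\}$. By Fact 2, the expected number of stretches is at most $1+(|V|-1)\le E$.

When the last $\mu$ labels form a permutation, we have $V_t=V$, and so the hypothesis is in $V$. Given the past, the expected length of a stretch is therefore at most
$$\mathbb E[\omega]\le\frac{R_\mu}{(1-\delta/\mu)^\mu}\le\frac{R_\mu}{1-\delta}.$$

Adding the two cases, we obtain
$$E^{(1)}_\mu\le\Big(\frac{R_\mu}{1-\delta}+\frac{492\mu^2}\delta\Big)E .$$
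For the best $\delta$ the factor equals $(\sqrt{R_\mu}+\sqrt{492}\,\mu)^2$, and $\sqrt{492}<23$. The asymptotic formula follows from Theorem 5, because $R_\mu$ grows exponentially. $\square$

## 5. Teaching with Independent Lessons

The teacher of Theorem 10 relies on one good window. An optimal sequence may offer a good draw in every round, each time from a different window, as in Theorem 5. To obtain bounds that depend only on $\mu/\ell$, we have to reuse whole stretches of the sequence. Lemma 6 makes this possible.

We first dispose of sequences that are much faster than one lesson.

**Lemma 11.** *If some sequence has expected teaching time $E<\ell/5$, then*
$$E^{(\ell)}_\mu\le\Big(1+\frac{\ell}{\ell-5E}\Big)E .$$

*Proof.* Let $d=\mathrm{TD}(c^*,\mathcal C)$. By Fact 1, $d\le2E<\ell$. If $d\le\mu$, a lesson that begins with a smallest teaching set succeeds within $d\le2E$ rounds.

Otherwise $\mu<d$, and $L=\ell-d-\mu$ satisfies $L>\ell-4E>E$. We use a single lesson. It consists of $z_1,\dots,z_L$, a smallest teaching set, and $\mu$ copies of $z_1$. Let $\sigma\le E/L$ be the probability that $\tau>L$ under the given sequence.

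The first $L$ rounds are unchanged. If the learner has not succeeded by round $j\ell+L$, the teaching set forces it to draw before the next lesson. By Lemma 6, it then succeeds by round $(j+1)\ell+L$ with probability at least $f(\boldsymbol w_{[1,L]})=1-\sigma$. The expected teaching time is thus at most
$$E+\ell\sum_{j\ge1}\sigma^j\le E+\frac{\ell E}{L-E}\le E+\frac{\ell E}{\ell-5E}.\qquad\square$$

In the remaining cases we group the examples into sessions. A *session* consists of a nonempty *opening* followed by a *body* $\boldsymbol v$ of length at least $\mu$. The opening and the body are independent random words of fixed lengths. For $h\in W$, let $s_h$ be the probability that the opening spares $h$, and let $r_h$ be the probability that the session refutes $h$.

**Lemma 12.** *Let $H\subseteq W$ and $0<\theta\le1$. Suppose that $s_h\le1-\theta$ for $h\in W\setminus H$, and that $r_h>0$ for $h\in H$. Let the teacher present independent copies of the session, possibly with fixed words in between. Then the expected number of sessions that begin with a hypothesis other than $c^*$ is at most*
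$$\frac1{\theta\,\mathbb E[f(\boldsymbol v)]}+\sum_{h\in H}\frac{s_h}{r_h}.$$

*Proof.* Call a session *active* if its opening refutes the hypothesis with which it begins. In an active session the learner draws before the body starts. Given the past, the opening and the body, Lemma 6 shows that it succeeds within this session with probability at least $f(\boldsymbol v)$. The body is independent of the past and of the opening, and success occurs in at most one session. So the expected number of active sessions is at most $1/\mathbb E[f(\boldsymbol v)]$.

A session that begins with *init* or with a concept in $W\setminus H$ is active with conditional probability at least $\theta$. Hence the expected number of sessions that are active or begin with such a hypothesis is at most $1/(\theta\,\mathbb E[f(\boldsymbol v)])$.

It remains to count the inactive sessions that begin with some $h\in H$. After a draw of $h$, at most $1/r_h$ sessions in expectation begin before $h$ is refuted. By Fact 2, the expected number of sessions beginning with $h$ is therefore at most $1/r_h$. Each of them is inactive with conditional probability $s_h$. $\square$

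### 5.1. Lessons of Arbitrary Length

**Theorem 13.** *For all $\mu$ and $\ell$ we have $\rho(\mu,\ell)=O(k^5e^k)$, where $k=\lceil\mu/\ell\rceil$. Consequently,*
$$\ln\rho(\mu,\ell)=\frac\mu\ell+O\Big(\log\Big(2+\frac\mu\ell\Big)\Big).$$

*Proof.* Take a sequence with expected teaching time $E<\infty$. If $E\le\ell/10$, Lemma 11 gives $E^{(\ell)}_\mu\le3E$. So assume $E>\ell/10$. Then $N=\lceil E/\ell\rceil$ satisfies $N\ell\le10E$.

Take $I$, $H$ and $\boldsymbol y$ from Lemma 8, and let $P_0,\dots,P_k$ be the pieces of $I$ in their original order. Each lesson is chosen uniformly from $k+2$ options, namely $P_0,\dots,P_k$ and an independent copy of $\boldsymbol y$. We group the lessons into sessions. The opening has $g=6(k+1)(k+2)$ lessons, and the body has $k+1$ lessons.

For $h\notin H$, Lemma 8(b) gives $s_h\le(1-1/g)^g\le\frac12$. For $h\in H$ we have $r_h\ge p_h/(k+2)$. By Lemma 8(c), it follows that $\sum_{h\in H}s_h/r_h=O(k^2N)$.

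If the body is $P_0P_1\cdots P_k$, its yield is at least $f(\boldsymbol w_I)\ge1/(4N)$ by Lemma 6. Since $(k-1)\ell<\mu$, the pieces $P_2,\dots,P_{k-1}$ lie inside the window in each of the last $\ell$ rounds of the body. Permuting these pieces changes neither those windows nor the last $\ell$ examples, so the bound on the yield persists. This gives $\max\{k-2,0\}!\ge k!/k^2$ favorable sequences of options. Using $k!\ge(k/e)^k$ and $(1+2/k)^k\le e^2$, we get
$$\mathbb E[f(\boldsymbol v)]\ \ge\ \frac{k!}{k^2(k+2)^{k+1}}\cdot\frac1{4N}\ \ge\ \frac{e^{-k-2}}{4k^2(k+2)N}.$$

By Lemma 12, the expected number of sessions needed is $O(k^3e^kN)$. Each has length $O(k^2\ell)$, so $E^{(\ell)}_\mu=O(k^5e^kE)$.

The formula for $\ln\rho(\mu,\ell)$ now follows from Theorem 5 and Stirling's formula if $\ell\le\mu$, and from $\rho(\mu,\ell)\ge1$ otherwise. $\square$

In particular, lessons as long as the learner's memory are optimal up to an absolute constant factor.

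### 5.2. Long Lessons

To reach the constant $2$, we use the two terms of (1) at the same time. If the body of a session is the word of a uniformly random interval $I_j$, these terms match the two terms in Lemma 12, provided that $b_h$ is close to $1$ for $h\in H$. The other wrong concepts have to be refuted by an opening that is short compared with the body. We achieve this by choosing the length of the intervals through a pigeonhole argument.

**Theorem 14.** *For every $\eta>0$ there is a $K$ such that $\rho(\mu,\ell)\le2+\eta$ for all $\mu$ and all $\ell\ge K\mu$.*

*Proof.* Let $\epsilon\le1/10$ be the reciprocal of a positive integer. Set $Q=\epsilon^{-3}$ and $L=\epsilon^{-2}$, and let $\beta_i=Q^i\mu$ for $0\le i\le L$. We show that $\rho(\mu,\ell)\le2+O(\epsilon)$ whenever $\ell\ge\epsilon^{-2}Q^L\mu$.

Take a sequence with expected teaching time $E<\infty$. If $E\le\epsilon\ell$, Lemma 11 gives the desired bound. So assume $E>\epsilon\ell$. Then $\beta_L\le\epsilon^2\ell<\epsilon E$, and there is a multiple $T$ of $\beta_L$ with $\epsilon E\le T\le2\epsilon E$. Take $J$ from Lemma 7, and set $M=2(E+T)/T\le3/\epsilon$.

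*Choice of the scale.* For each $i$, partition $J$ into $N_i=T/\beta_i$ intervals of length $\beta_i$. We call the words $\boldsymbol w_I$ of these intervals the *level-$i$ words*. They have length $\beta_i+\mu-1\le2\beta_i$. Let $\nu^{(i)}_h$ and $b^{(i)}_h$ be the numbers of Lemma 7 for this partition, and let
$$H_i=\{h\in W\mid b^{(i)}_h\ge1-\epsilon\}.$$
The word of an interval contains the words of its subintervals. Hence $b^{(i)}_h$ is nonincreasing in $i$, and $H_0\supseteq\dots\supseteq H_L$. By (1) at level $0$,
$$\sum_{h\in H_0}\frac1{\nu^{(0)}_h+1}\le\frac M{(1-\epsilon)^2}\le2M .$$
So we can fix $i\in\{1,\dots,L\}$ with
$$\sum_{h\in H_{i-1}\setminus H_i}\frac1{\nu^{(0)}_h+1}\le\frac{2M}L=2\epsilon^2M .\tag{4}$$
Let $D=\{h\in H_i\mid\nu^{(i)}_h<1/\epsilon\}$. Each member of $D$ contributes at least $\epsilon/2$ to (1) at level $i$. Therefore $|D|\le2M/\epsilon\le6\epsilon^{-2}\le6\epsilon\beta_i$.

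*The session.* The body is a uniformly random level-$i$ word. The opening has three parts, and all random choices are independent.

- Part A contains one refuting example for each $h\in D$.
- Part B consists of $\epsilon^{-2}$ level-$(i-1)$ words, chosen according to the probabilities $q_j$ of that level.
- Part C consists of $\epsilon Q^i$ level-$0$ words, chosen uniformly.

These parts have lengths at most $6\epsilon\beta_i$, $2\epsilon\beta_i$ and $2\epsilon\beta_i$, and the body has length at most $(1+\epsilon)\beta_i$. The length $\Lambda$ of a session thus satisfies $\Lambda\le(1+11\epsilon)\beta_i\le\epsilon\ell$.

We apply Lemma 12 with $H=H_{i-1}$, and distinguish three cases for $h\in W$.

*Case 1.* $h\notin H_{i-1}$.

Part B spares $h$ with probability at most $(1-\epsilon)^{1/\epsilon^2}\le e^{-1/\epsilon}\le\epsilon$. So we may take $\theta=1-\epsilon$.

*Case 2.* $h\in H_{i-1}\setminus H_i$.

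Some level-$i$ word refutes $h$, and hence so does some level-$0$ word. Thus $\nu=\nu^{(0)}_h\ge1$. Since $N_0=Q^iN_i$, Part C gives
$$s_h\le\Big(1-\frac\nu{N_0}\Big)^{\epsilon Q^i}\le\frac1{1+\epsilon\nu/N_i}.$$
As $r_h\ge1-s_h$, it follows that
$$\frac{s_h}{r_h}\le\frac{N_i}{\epsilon\nu}\le\frac{2N_i}{\epsilon(\nu+1)} .$$
By (4), these concepts contribute at most $4\epsilon MN_i$ in total.

*Case 3.* $h\in H_i$.

If $h\in D$, then $s_h=0$ and $r_h=1$ by Part A. Otherwise $\nu^{(i)}_h\ge1/\epsilon$, and the body refutes $h$ with probability $\nu^{(i)}_h/N_i$. Hence
$$\frac{s_h}{r_h}\le\frac{N_i}{\nu^{(i)}_h}\le\frac{1+\epsilon}{(1-\epsilon)^2}\,N_i\,\frac{(b^{(i)}_h)^2}{\nu^{(i)}_h+1}.$$

Finally, $1/\mathbb E[f(\boldsymbol v)]$ is $N_i$ times the first term of (1) at level $i$. Lemma 12 and (1) therefore show that the number $Z$ of sessions begun with a hypothesis other than $c^*$ satisfies
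$$\mathbb E[Z]\le\Big(\frac{1+\epsilon}{(1-\epsilon)^2}+4\epsilon\Big)MN_i .$$

*The lesson.* A lesson consists of $n=\lfloor\ell/\Lambda\rfloor$ independent sessions, padded to length $\ell$ by a fixed word. At most $Z\ell/n$ rounds precede session $Z+1$, and $\ell/n\le\Lambda/(1-\epsilon)$. Thus $\tau\le Z\Lambda/(1-\epsilon)$. Since $N_i\beta_i=T$, we conclude that
$$E^{(\ell)}_\mu\le(1+O(\epsilon))\,MT=(1+O(\epsilon))\cdot2(E+T)=(2+O(\epsilon))\,E.\qquad\square$$

## 6. Conclusions and Future Work

For the randomized learner with memory $\mu$, arranging the examples can save a factor of about $e^\mu/\sqrt{2\pi\mu}$, and no concept class allows more. Control over lessons of length $\ell$ divides the exponent by $\ell$. Once the lessons are much longer than the memory, planning the order of the lessons is worth a factor of $2$ in the worst case.

Several quantitative questions remain. Our bounds on $\rho(\mu,1)$ agree asymptotically but are far apart for small $\mu$, and we do not know $\rho(2,1)$. For $1<\ell<\mu$, Theorems 5 and 13 differ by a power of $\mu/\ell$. The constant $K$ in Theorem 14 is exponential in a power of $1/\eta$ because of the pigeonhole step, and a polynomial may suffice.

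The constant $\mu^\mu/\mu!$ arises because the memory is a queue, in which a repeated example takes up space. It would be interesting to find the value of order for learners that remember the last $\mu$ distinct examples, or for the learners with selective memory suggested in [3].
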